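\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ns}{N_{\mathrm{shallow}}}
\newcommand{\Nd}{N_{\mathrm{deep}}}
\newcommand{\ru}{\rho_{\mathrm{uni}}}
\newcommand{\rs}{\rho_{\mathrm{spec}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{A Short Proof of Depth Separation for Random-Kernel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Tian's depth separation theorem: a two-layer
random-kernel network can need fewer Monte Carlo samples than every
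one-layer network, by any prescribed factor. The proof applies the
Cauchy-Schwarz inequality to a test function supported on a small
interval. It covers ReLU and bounded Lipschitz generators, with an
arbitrary background sampling measure.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

A random feature model, in the sense of Rahimi and Recht \cite{RR},
replaces an integral of features by an average over finitely many random
draws. The usual analysis bounds the variance of this average by a norm
in a reproducing kernel Hilbert space (RKHS), and so shows how many draws
are sufficient. To compare two models, one must also know how many are
necessary.

Tian \cite{Tian} introduced random-kernel networks, in which the kernel
of one layer is fed into the features of the next and only the last layer
is sampled. His main theorem \cite[Theorems 3.8 and 4.7]{Tian} says that,
for a suitable sampling measure and target, depth two saves a factor
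$m_*^2$ in the number of samples, where the parameter $m_*$ can be made
arbitrarily large. The argument for a general generator uses seven lemmas
to pass from slopes to RKHS norms, and from norms to sample sizes. It has
two gaps, described in Remark~\ref{rem:gaps}. We know of no other proof.

In this paper we bound the sample size directly, with no estimate of an
RKHS norm. If a test function detects the target but is almost orthogonal
to the first-layer features, then every accurate one-layer estimator has
a large variance. We find such a test function by looking at a small
interval. There, all features but one are nearly constant in mean square,
while the target is a nonlinear function of the remaining one.

The model, the mixed sampling measure, the single-atom target with its
upper bound, and the idea of a steep inner kernel all come from
\cite{Tian}. The Cauchy-Schwarz step is the one familiar from optimal
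importance sampling (see \cite[Appendix A]{Lee} for networks). Lower
bounds from small correlation with the features appear in \cite{YS}, and
reading the weights of a ReLU network from its second derivative is
standard \cite{SESS,W}. An earlier depth separation for random ReLU
features, in RKHS norm and in high dimension, is due to Sun, Gilbert and
Tewari \cite{SGT}.

Precisely, let the generator be ReLU or satisfy the assumptions of
\cite[Section 4]{Tian}, and let $\ru$ be any probability measure with the
second moments required there. For every $m_*>0$ we construct a two-point
measure $\rs$ and a depth-two target $f_2$ such that, when sampling from
$\frac12\ru+\frac12\rs$,
\[
\frac{\Ns(\epsilon)}{\Nd(\epsilon)}\geq m_*^2
\qquad\text{for all sufficiently small }\epsilon .
\]
This is the inequality at which the proofs in \cite{Tian} aim. The
statements there use the symbol ``$\sim m_*^2$''. To cover a two-sided
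reading as well, we add a corollary: at any given $\epsilon$, the ratio
can be made exactly $\lceil m_*^2\rceil$.

\textbf{Organization.} Section~\ref{sec:2} recalls the model and proves
the test function bound. Section~\ref{sec:3} applies it to ReLU.
Section~\ref{sec:4} proves the general theorem, independently of the
ReLU case.

\section{Compositional Kernels and Monte Carlo Sampling}\label{sec:2}

We first fix notation, following \cite{Tian}, and then reduce depth
separation to the choice of one linear functional.

\textbf{Settings.} Let $\rho$ be a Borel probability measure on
$Z=\R^d\times\R\times\R$, and write $z=(a,b,t)$. A generator
$K\colon\R\times\R\to\R$ defines
\begin{gather*}
\psi^{(1)}_z(x)=K(\langle a,x\rangle+b,t),\qquad
K^{(1)}(x,x')=\int_Z\psi^{(1)}_z(x)\psi^{(1)}_z(x')\,d\rho(z),\\
\psi^{(2)}_z(x)=K\big(K^{(1)}(a,x)+b,t\big).
\end{gather*}
The space $\mathcal H^{(l)}$ consists of the functions
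$\int c(z)\psi^{(l)}_z\,d\rho(z)$ with $c\in L^2(\rho)$. For us, either
$K$ is bounded and measurable, or $K$ is ReLU and $(a,b)$ has finite
second moments. In the latter case
$|\psi^{(l)}_z(x)|\leq C(1+\|a\|+|b|)(1+\|x\|)$, so the integrals converge
in both cases.

Fix a unit vector $v\in\R^d$. Errors are measured on the slice $x=sv$,
$0\leq s\leq1$, with the uniform measure. We write $g(s)$ for $g(sv)$,
$\|g\|$ for its norm in $L^2[0,1]$, and $\Lip(g)$ for its Lipschitz
constant on $[0,1]$.

Given $c\in L^2(\rho)$, let $Y=c(z)\psi^{(l)}_z$ with $z\sim\rho$. The
Monte Carlo (MC) estimator $\hat f_N$ is the average of $N$ independent
copies of $Y$. Its error for a target $f$ is
\begin{equation}\label{eq:bv}
\E\|\hat f_N-f\|^2=\|\E Y-f\|^2+\frac{\Var Y}{N},\qquad
\Var Y=\E\|Y-\E Y\|^2\in[0,\infty].
\end{equation}
Let $\Ns(\epsilon)$, for $l=1$, and $\Nd(\epsilon)$, for $l=2$, be the
least $N\geq1$ for which some $c$ makes this error at most $\epsilon^2$,
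or $\infty$ if there is no such $N$. Thus $c$ may depend on $\epsilon$,
and the estimator may be biased. Put
\[
R(f)=\liminf_{\epsilon\to0}\frac{\Ns(\epsilon)}{\Nd(\epsilon)},\qquad
\phi_z=\frac{\psi^{(1)}_z}{\|\psi^{(1)}_z\|},
\]
with $\phi_z=0$ if $\|\psi^{(1)}_z\|=0$.

\begin{lem}\label{lem:test}
Suppose $\rho(\{z_0\})\geq\frac14$, and let $f=\psi^{(2)}_{z_0}$. Then
$f\in\mathcal H^{(2)}$, and every bounded linear functional $\ell$ on
$L^2[0,1]$ with $\ell(f)\neq0$ satisfies
\begin{equation}\label{eq:test}
R(f)\geq\frac13\left(\frac{\ell(f)^2}{q\,\|f\|^2}-1\right),\qquad
q\coloneqq\int_Z\ell(\phi_z)^2\,d\rho(z).
\end{equation}
The right side is read as $\infty$ when $q=0$.
\end{lem}

\begin{proof}
At depth two, take $c=p^{-1}1_{\{z_0\}}$ with $p=\rho(\{z_0\})$. Then
$f=\E Y\in\mathcal H^{(2)}$ and $\Var Y=(p^{-1}-1)\|f\|^2\leq3\|f\|^2$, so
\begin{equation}\label{eq:deep}
\epsilon^2\Nd(\epsilon)\leq3\|f\|^2+\epsilon^2 .
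\end{equation}
At depth one, suppose that $N$ samples give error at most $\epsilon^2$,
and put $g=\E Y$. By \eqref{eq:bv}, $\|g-f\|\leq\epsilon$ and
$\Var Y\leq N\epsilon^2$. Since $Y=\pm\|Y\|\phi_z$, Cauchy-Schwarz gives
\[
\ell(g)^2=(\E\,\ell(Y))^2\leq q\,\E\|Y\|^2
\leq q\,\big(N\epsilon^2+\|g\|^2\big).
\]
As $\epsilon\to0$ we have $g\to f$. If $q=0$, this forces
$\Ns(\epsilon)=\infty$ for small $\epsilon$. Otherwise it gives
$\liminf\epsilon^2\Ns(\epsilon)\geq\ell(f)^2/q-\|f\|^2$, and we divide by
\eqref{eq:deep}.
\end{proof}

In both applications a background measure $\ru$ is given. We choose two
points $z_0,z_1$ and set
\begin{equation}\label{eq:rho}
\rho=\tfrac12\ru+\tfrac12\rs,\qquad
\rs=\tfrac12(\delta_{z_0}+\delta_{z_1}),\qquad f_2=\psi^{(2)}_{z_0}.
\end{equation}
The contribution of the background to $K^{(1)}(s'v,sv)$ is denoted by
\[
U(s',s)=\frac12\int_Z\psi^{(1)}_z(s')\psi^{(1)}_z(s)\,d\ru(z).
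\]

\section{Depth Separation on a Slice: The ReLU Case}\label{sec:3}

The plan here is to give the target a kink at a point where almost no
first-layer feature has one, and to detect it with a second difference.

Let $K(u,t)=\sigma(u)=\max\{0,u\}$, omit the coordinate $t$, and assume
$\int(\|a\|^2+b^2)\,d\ru<\infty$. Then $U(1,\cdot)$ is nonnegative and
Lipschitz. Fix $B>0$ so large that
\[
G(s)\coloneqq U(1,s)+\tfrac14(1+B)(s+B)
\]
satisfies $G\geq1$, and $G'\geq1$ a.e., on $[0,1]$. A feature with
$\langle a,v\rangle\neq0$ has its kink at
$\kappa(z)=-b/\langle a,v\rangle$; set $\kappa(z)=\infty$ otherwise.
Choose $\theta\in(\frac14,\frac34)$ with $\ru\{\kappa=\theta\}=0$, which
excludes only countably many points. In \eqref{eq:rho}, take
\[
z_0=(v,-G(\theta)),\qquad z_1=(v,B).
\]

\begin{thm}[Depth separation for ReLU]\label{thm:relu}
The target $f_2\in\mathcal H^{(2)}$ has $R(f_2)=\infty$. Thus, for every
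$m_*>0$, we have $\Ns(\epsilon)\geq m_*^2\,\Nd(\epsilon)$ for all
sufficiently small $\epsilon$.
\end{thm}

\begin{proof}
Since $G(\theta)\geq1$, the feature $\psi^{(1)}_{z_0}$ vanishes on the
slice, so $K^{(1)}(v,sv)=G(s)$. Hence $f_2(s)=\sigma(G(s)-G(\theta))$ is
zero for $s\leq\theta$ and at least $s-\theta$ for $s\geq\theta$. For
$h>0$ with $I_h=[\theta-2h,\theta+h]\subset[\frac14,\frac34]$, let
\[
\ell(g)=\frac1{h^2}\int_\theta^{\theta+h}
\big(g(s)-2g(s-h)+g(s-2h)\big)\,ds .
\]
Then $\ell(f_2)\geq\frac12$, and $|\ell(g)|\leq2\Lip(g)$ for every $g$.

If $\kappa(z)\notin I_h$, then $\phi_z$ is affine on $I_h$ and
$\ell(\phi_z)=0$. This includes $z_0$ and $z_1$. If $\kappa(z)\in I_h$,
then $\|\psi^{(1)}_z\|^2\geq\langle a,v\rangle^2\int_0^{1/4}r^2\,dr$, so
$\Lip(\phi_z)^2\leq192$. Therefore
$q\leq384\,\ru\{\kappa\in I_h\}$, which tends to $0$ with $h$. Apply
Lemma~\ref{lem:test}.
\end{proof}

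\section{Depth Separation for General Generators}\label{sec:4}

A general generator need not have a kink. We use instead one steep
feature, whose slope $\lambda$ is the construction parameter.

The assumptions are those of \cite{Tian}:
\begin{itemize}
\item[(A1)] $K$ is bounded and measurable, and the functions $K(\cdot,t)$
have a common Lipschitz constant $L_K$.
\item[(A2)] $\int\|a\|^2\,d\ru<\infty$. The same then holds for $\rho$.
\item[(A3)] For some $t_+$ and some $c_1,c_2>0$, the function
$k=K(\cdot,t_+)$ satisfies $k\geq c_1$ and $k'\geq c_2$ a.e.\ on an
interval $(u_0,u_1)$.
\end{itemize}
Fix $u\in(u_0,u_1)$. Put $\gamma=k(u)/4$ and $P(r)=k(u+r)$ for
$r\in[-1,1]$. By (A3), $\gamma\neq0$ and $P$ is not constant.

\begin{lem}\label{lem:w}
There are $\beta\in\R$ and a continuous function $w$ on $[-1,1]$ with
\[
\int_{-1}^1w\,dr=\int_{-1}^1wP\,dr=0,\qquad
\int_{-1}^1w\,k(\gamma P+\beta)\,dr=1 .
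\]
\end{lem}

\begin{proof}
The range $J$ of $\gamma P$ is an interval of positive length. If $k$
were affine on every translate of $J$, it would be affine on $\R$, which
is impossible for a bounded nonconstant function. So for some $\beta$ the
function $k(\gamma P+\beta)$ is not in the span of $1$ and $P$. Let $w$
be a suitable multiple of its component orthogonal to that span in
$L^2[-1,1]$.
\end{proof}

Next we choose where to place the steep feature. Since
$\int_Z\|\phi_z\|^2\,d\ru\leq1$, the map $\Phi(s)=(z\mapsto\phi_z(s))$
belongs to $L^2([0,1];L^2(\ru))$. Lebesgue's differentiation theorem
\cite[Theorem II.2.9]{DU} states that any Bochner integrable function
$\Phi$ on $[0,1]$ satisfies, for a.e.\ $\theta\in(0,1)$,
\begin{equation}\label{eq:leb}
\omega(\lambda)\coloneqq\int_{-1}^1
\|\Phi(\theta+r/\lambda)-\Phi(\theta)\|\,dr\to0
\qquad(\lambda\to\infty).
\end{equation}
In our case the norm is that of $L^2(\ru)$. Fix such a $\theta$, and
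consider the continuous function
\[
A(s)=b_0+U(\theta,s)+\tfrac14k(\theta^2+b_0)\,k(\theta s+b_0).
\]
The value $A(\theta)$ is $b_0$ plus a bounded continuous function of
$b_0$, so we can choose $b_0$ with $A(\theta)=\beta$. None of these
choices involves $\lambda$. In \eqref{eq:rho}, take
\[
z_0=(\theta v,\,b_0,\,t_+),\qquad
z_1=(\lambda v,\,u-\lambda\theta,\,t_+).
\]

\begin{thm}[Depth separation for general $K$]\label{thm:main}
Under \textup{(A1)--(A3)}, the target $f_2\in\mathcal H^{(2)}$ satisfies
$R(f_2)\to\infty$ as $\lambda\to\infty$. Thus, for every $m_*>0$, there is
a $\lambda$ such that
\[
\frac{\Ns(\epsilon)}{\Nd(\epsilon)}\geq m_*^2
\qquad\text{for all sufficiently small }\epsilon .
\]
If moreover $\Lambda^2\coloneqq\int_Z\Lip(\phi_z)^2\,d\ru<\infty$, then
$R(f_2)\geq C\lambda^2$ for some $C>0$ and all large $\lambda$.
\end{thm}

\begin{proof}
Let $\lambda$ be so large that $\theta\pm1/\lambda\in[0,1]$, and put
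\[
\ell(g)=\int_{-1}^1w(r)\,g(\theta+r/\lambda)\,dr .
\]
By \eqref{eq:rho},
$K^{(1)}(\theta v,sv)+b_0=\gamma\,k(u+\lambda(s-\theta))+A(s)$. Therefore
\[
f_2(\theta+r/\lambda)=k\big(\gamma P(r)+A(\theta+r/\lambda)\big)
\longrightarrow k(\gamma P(r)+\beta)
\]
uniformly in $r$. So $\ell(f_2)\to1$ by Lemma~\ref{lem:w}, while
$\|f_2\|\leq\|K\|_\infty$.

It remains to estimate the three parts of $q$. The steep feature
contributes nothing, because $\ell(\psi^{(1)}_{z_1})=\int wP=0$. For the
other two parts, $\int w=0$ gives
\[
|\ell(\phi_z)|\leq\|w\|_\infty\int_{-1}^1
|\phi_z(\theta+r/\lambda)-\phi_z(\theta)|\,dr .
\]
At $z=z_0$ this is $O(1/\lambda)$, since $\phi_{z_0}$ is a fixed Lipschitz
function. Its norm in $L^2(\ru)$ is at most $\|w\|_\infty\,\omega(\lambda)$,
by Minkowski's inequality. Hence
\[
q=O\big(\omega(\lambda)^2+\lambda^{-2}\big).
\]
This tends to $0$ by \eqref{eq:leb}. If $\Lambda<\infty$, then
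$\omega(\lambda)\leq\Lambda/\lambda$ and $q=O(\lambda^{-2})$. Both claims
now follow from Lemma~\ref{lem:test}.
\end{proof}

The condition $\Lambda<\infty$ holds whenever $\ru$ has finite support.
If $\inf K>0$, it holds for every $\ru$ satisfying (A2), since
$\Lip(\phi_z)\leq L_K\|a\|/\inf K$. An example is $K=2+\tanh$ with $\ru$
standard Gaussian. In that example $\mathcal H^{(1)}$ is dense in
$L^2[0,1]$ by \cite[Theorem 1]{SGT}, so both sample sizes are finite for
every $\epsilon$.

\begin{rem}[Comparison with the original argument]\label{rem:gaps}
Two steps in the proof of \cite[Theorem 4.7]{Tian} had to be replaced.
First, a lower bound for $\Ns$ is derived there from an \emph{upper} bound
for the variance, which can only show that a sample size is sufficient.
Lemma~\ref{lem:test} gives the needed direction. Second, $m_*$ is taken
there to be a lower bound for the slope of $K^{(1)}(v,sv)$ on all of
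$[0,1]$. Such a bound is at most $2\|K\|_\infty^2$, so it cannot tend to
infinity. Our inner kernel $K^{(1)}(\theta v,sv)$ is required to be steep
only near $\theta$, where its slope is of order $\lambda$. The last
assertion of Theorem~\ref{thm:main} is the quadratic gain in this slope.
\end{rem}

The separation is now proved. We close with the two-sided form, which
only requires adjusting a target that we already have.

\begin{cor}[Prescribed ratio]\label{cor:exact}
Let $K$ and $\ru$ be as in Theorem~\ref{thm:relu} or
Theorem~\ref{thm:main}, let $m_*>0$, and put $M=\lceil m_*^2\rceil$. There
is a measure $\rs$ with at most four atoms such that, for each
$\epsilon>0$, some target in $\mathcal H^{(2)}$ has
$\Ns(\epsilon)=M\,\Nd(\epsilon)$.
\end{cor}

\begin{proof}
The proofs above give $\rho$, $f_2$ and $\ell$ for which the right side of
\eqref{eq:test} exceeds $M$. For a continuous nonpolynomial $k$, including
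$k=\sigma$, the functions $k(\alpha s+b)$ with $\alpha,b\in\R$ span a
dense subspace of $C[0,1]$ \cite{LLPS}. So there are linearly independent
features $\psi^{(1)}_{z'},\psi^{(1)}_{z''}$ on the slice, the first of
which is not orthogonal to $f_2$. Move a mass $\eta$ from $z_1$ to each of
$z'$ and $z''$. This changes $f_2=\psi^{(2)}_{z_0}$ and $q$ by $O(\eta)$.
For small $\eta>0$ we therefore still have $R(f_2)>M$ and
$\langle\psi^{(1)}_{z'},f_2\rangle\neq0$.

Let $e_N$ be the infimum over $c$ of the depth-one error \eqref{eq:bv}.
Taking $c$ to be a suitable multiple of $1_{\{z'\}}$ shows that
$e_N\leq e_1<\|f_2\|^2$. We claim that $e_{N+1}<e_N$. Otherwise
$\Var Y\to0$ along a minimizing sequence for $e_N$. Then the distances
from $\E Y$ to the distinct lines $\R\psi^{(1)}_{z'}$ and
$\R\psi^{(1)}_{z''}$ both tend to zero. So $\E Y\to0$ and
$e_N=\|f_2\|^2$, a contradiction.

Choose $\epsilon_N>0$ with $e_N<\epsilon_N^2<e_{N-1}$, where $e_0=\infty$.
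Then $\Ns(\epsilon_N)=N$, and $d_N=\Nd(\epsilon_N)$ is nondecreasing. We
have $N\geq Md_N$ for large $N$: if $\epsilon_N\to0$ this follows from
$R(f_2)>M$, and otherwise $d_N$ is bounded. For the least $N$ with
$N\geq Md_N$, either $N=1$ or $N-1<Md_{N-1}\leq Md_N$. In both cases
$N=Md_N$. By homogeneity, $(\epsilon/\epsilon_N)f_2$ is the required
target.
\end{proof}

\begin{thebibliography}{9}

\bibitem{DU}
J.~Diestel and J.~J. Uhl, Jr., \emph{Vector Measures}, Mathematical
Surveys 15, American Mathematical Society, 1977.

\bibitem{Lee}
A.~Lee, \emph{Explicit integral representations and quantitative bounds
for two-layer ReLU networks}, arXiv:2604.23260, 2026.

\bibitem{LLPS}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken, \emph{Multilayer
feedforward networks with a nonpolynomial activation function can
approximate any function}, Neural Networks \textbf{6} (1993), 861--867.

\bibitem{RR}
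A.~Rahimi and B.~Recht, \emph{Random features for large-scale kernel
machines}, Advances in Neural Information Processing Systems 20, 2007,
1177--1184.

\bibitem{SESS}
P.~Savarese, I.~Evron, D.~Soudry, and N.~Srebro, \emph{How do infinite
width bounded norm networks look in function space?}, Conference on
Learning Theory, 2019.

\bibitem{SGT}
Y.~Sun, A.~Gilbert, and A.~Tewari, \emph{On the approximation properties
of random ReLU features}, arXiv:1810.04374, 2018.

\bibitem{Tian}
J.~Tian, \emph{A class of random-kernel network models},
arXiv:2509.01090, 2025.

\bibitem{W}
F.~Williams, M.~Trager, C.~Silva, D.~Panozzo, D.~Zorin, and J.~Bruna,
\emph{Gradient dynamics of shallow univariate ReLU networks},
arXiv:1906.07842, 2019.

\bibitem{YS}
G.~Yehudai and O.~Shamir, \emph{On the power and limitations of random
features for understanding neural networks}, arXiv:1904.00687, 2019.

\end{thebibliography}
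\end{document}
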